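\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\clip}[1]{\langle #1\rangle}

\begin{document}
\title{A Short Proof of the Equilibrium Characterization for Spectrum Leasing between Two Service Providers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Lotfi and Sarkar characterized the pure-strategy Subgame Perfect Nash Equilibria (SPNE) of a game in which a mobile network operator (MNO) leases spectrum to a mobile virtual network operator (MVNO) and then competes with it for end users. Their main theorem assumes that the users' prior bias $\Delta$ satisfies $|\Delta|<1$, that the leasing fee $s$ exceeds the acquisition cost $\gamma>0$, and that the minimum acquisition is small. We give a short, self-contained proof of this theorem under the same assumptions. One deviation excludes all corner equilibria of the pricing stage, and the sign of one affine function decides the leasing stage. When the supply of spectrum is unlimited, we also show that the SPNE is unique unless $\Delta>-1/3$ and $s=8\gamma(1-\Delta)/(1+3\Delta)^2$, in which case there are exactly two.
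\end{abstract}

\begin{IEEEkeywords}
Service providers, spectrum leasing, Hotelling model, sequential games, subgame perfect Nash equilibrium
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation and Overview}
\IEEEPARstart{A}{n} MNO that leases spectrum to an MVNO collects rent, but it also strengthens a rival. Chen, Lotfi and Sarkar \cite{partI} study this tradeoff through a sequential game between the two service providers (SPs). The MNO acquires spectrum, the MVNO leases part of it, both announce access fees, and the end users (EUs) subscribe.

Their main result, \cite[Theorem~1]{partI}, covers the base case in which the EUs' prior bias $\Delta$ toward the MNO satisfies $|\Delta|<1$. It reduces the SPNE to a maximization in one variable and gives every other decision in closed form. Its proof passes through many cases. We show that most of them can be avoided.

\subsection{Contribution}
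First, we reprove this theorem in full (Theorem~\ref{thm:main}), with or without a cap on the available spectrum. The whole proof is in Section~\ref{sec:analysis} and uses no result of \cite{partI}. It rests on two observations.
\begin{enumerate}
\item Measure each access fee from its equilibrium value. The two SPs then obey the same formulas, and whenever one SP holds the whole market, one of the two gains by switching to its equilibrium fee.
\item The MVNO's marginal payoff is affine in the fraction of spectrum that it leases, and is positive at zero. Its sign determines the lease, whatever the curvature of the payoff.
\end{enumerate}

Second, under the same assumptions and with no cap, we solve the remaining maximization (Theorem~\ref{thm:unique}). Uniqueness of the SPNE was suggested on numerical grounds in \cite[Remark~2]{partI}. We show that it fails for at most one value of the leasing fee, given the other parameters, and we find that value. The proof of Theorem~\ref{thm:main} does not depend on this addition.

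We do not treat the range $|\Delta|\ge1$, or the variants in \cite{partI} with an outside option or a second MNO.

\subsection{Positioning vis-a-vis the State-of-the-Art}
Lotfi and Sarkar \cite{LS} introduced the game for $\Delta=0$ and considered only price equilibria in which both SPs have subscribers. Lotfi, Chen and Sarkar \cite{LCS}, also for $\Delta=0$, excluded the corner equilibria and resolved possible ties in the MNO's investment by a tie-breaking rule. The sequel \cite{partII} to \cite{partI} quotes the theorem and uses it to obtain disagreement payoffs for a bargaining game.

The closest work is \cite{partI} itself, which contains the only earlier proof we know for all $|\Delta|<1$. Its Appendix~D solves the first order conditions for the fees and then examines deviations to the boundary. It rules out the two corners in separate lemmas of three and four steps, whose deviations change investments as well as fees. For the lease, it applies a lemma on maximizing quadratics to the convex and concave cases, and treats the linear case separately. The same three cases appear in \cite{LS,LCS}. Our Lemma~\ref{lem:price} replaces the entire pricing analysis, and our Lemma~\ref{lem:lease} replaces the three cases together with the lemma on quadratics.

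The model, the statement of Theorem~\ref{thm:main}, the use of backward induction, and the monotonicity argument in Stage~1 come from \cite{partI,LS,LCS}. The pricing stage is a linear Hotelling duopoly \cite{Hotelling}. Its interior solution by first order conditions is standard \cite[Chapter~7]{Tirole}, and \cite{Schmutzler} studies a more general family of linear duopolies. We therefore claim no novelty for the conclusions of the two lemmas. What we offer is the shorter argument, together with Theorem~\ref{thm:unique}.

\section{Base Case}

We recall the model and the game (Sections~\ref{sec:model}, \ref{sec:game}), state the results (Section~\ref{sec:outcome}), and give an example (Section~\ref{sec:example}). Theorem~\ref{thm:main} is proved in Section~\ref{sec:analysis}, and Theorem~\ref{thm:unique} in the Appendix.

\subsection{Model}\label{sec:model}
The MNO, SP$_L$, acquires an amount $I_L\in[\delta,M]$ of spectrum, where $\delta>0$. The value $M=\infty$ means that $I_L$ may be any real number at least $\delta$. The MVNO, SP$_F$, leases $I_F\in[0,I_L]$. The ratio
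\[
r=I_F/I_L\in[0,1]
\]
is called the \emph{degree of cooperation} in \cite{partI}. For $i\in\{L,F\}$, SP$_i$ charges an access fee $p_i\in\mathbb R$, serves a fraction $n_i$ of the EUs, and incurs a cost $c$ per subscriber. The payoffs are
\begin{align}
\pi_F&=n_F(p_F-c)-sI_F^2,\label{eq:piF}\\
\pi_L&=n_L(p_L-c)+sI_F^2-\gamma I_L^2,\label{eq:piL}
\end{align}
where the leasing fee $s$ and the acquisition cost $\gamma$ are constants with $s>\gamma>0$.

\noindent\textbf{EUs:} The EUs are spread uniformly over $[0,1]$, and each must join one SP. The two SPs give the EU at $x$ the utilities
\begin{equation}\label{eq:utility}
\begin{aligned}
u_L(x)&=v^L-p_L-rx,\\
u_F(x)&=v^F-p_F-(1-r)(1-x),
\end{aligned}
\end{equation}
where $v^L,v^F$ are constants. The prior bias is $\Delta=v^L-v^F$.

\subsection{The sequential game framework}\label{sec:game}
The choices of each stage are observed before the next begins.
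\begin{itemize}
\item \textbf{Stage 1:} SP$_L$ picks $I_L$.
\item \textbf{Stage 2:} SP$_F$ picks $I_F$, or equivalently $r$.
\item \textbf{Stage 3:} The SPs pick $p_L$ and $p_F$ simultaneously.
\item \textbf{Stage 4:} Every EU joins an SP of highest utility.
\end{itemize}
An SPNE is a strategy profile that induces a Nash equilibrium in every subgame \cite[Chapter~6]{OR}. As in \cite{partI}, strategies are pure. At most one EU is indifferent in Stage~4, and we disregard its choice. Starred symbols denote the outcome of an SPNE.

\subsection{The SPNE outcome}\label{sec:outcome}
For $|\Delta|<1$, put
\[
I_0=\sqrt{\frac{2-\Delta}{9s}}.
\]

\begin{theorem}[{\cite[Theorem~1 and Remark~2]{partI}}]\label{thm:main}
Let $|\Delta|<1$, $s>\gamma>0$ and $0<\delta<I_0\le M\le\infty$. An SPNE exists. The SPNE are in one-to-one correspondence with the maximizers in \textbf{(1)}, and their outcomes are as follows.

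\noindent\textbf{(1)} $I_L^*$ maximizes, over $I_0\le I_L\le M$, the function
\begin{align*}
V(I_L)={}&\Big(\frac{2+\Delta}{3}-\frac{1-\Delta}{27sI_L^2-3}\Big)^2\\
&+s\Big(\frac{(1-\Delta)I_L}{9sI_L^2-1}\Big)^2-\gamma I_L^2 .
\end{align*}

\noindent\textbf{(2)} $I_F^*=\dfrac{(1-\Delta)I_L^*}{9sI_L^{*2}-1}$, which equals $I_L^*$ when $I_L^*=I_0$.

\noindent\textbf{(3)} With $r^*=I_F^*/I_L^*$,
\[
p_L^*=c+\frac{2+\Delta-r^*}{3},\qquad p_F^*=c+\frac{1-\Delta+r^*}{3}.
\]

\noindent\textbf{(4)} $n_L^*=\dfrac{2+\Delta-r^*}{3}$ and $n_F^*=\dfrac{1-\Delta+r^*}{3}$.
\end{theorem}

The next theorem counts the maximizers when there is no cap.

\begin{theorem}\label{thm:unique}
Assume the hypotheses of Theorem~\ref{thm:main} with $M=\infty$, and put $\kappa=\gamma(1-\Delta)/s$.

\noindent\textbf{(1)} If $1+3\Delta<\sqrt{8\kappa}$, the SPNE is unique and $r^*=1$.

\noindent\textbf{(2)} If $1+3\Delta=\sqrt{8\kappa}$, there are exactly two SPNE. One has $r^*=1$ and the other has $r^*=(1+3\Delta)/4$.

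\noindent\textbf{(3)} If $1+3\Delta>\sqrt{8\kappa}$, the SPNE is unique, $r^*<1$, and $r^*$ is the smallest positive root of $4r^3-3(1+\Delta)r^2+\kappa$.

\noindent In each case $I_L^*>0$ is determined by $9sI_L^{*2}=1+(1-\Delta)/r^*$.
\end{theorem}

For $\Delta\le-1/3$, case (1) always applies, so SP$_F$ leases everything that is offered. For $\Delta>-1/3$, the three cases are $s<s_0$, $s=s_0$ and $s>s_0$, where
\[
s_0=\frac{8\gamma(1-\Delta)}{(1+3\Delta)^2}.
\]

\subsection{A numerical example}\label{sec:example}
Take $\Delta=0$, $\gamma=1/2$, $M=\infty$ and $\delta$ small. Then $s_0=4$, and at $s=4$ the two SPNE are:
\[
\begin{array}{ccccc}
r^*&I_L^{*2}&n_L^*&\pi_L^*&\pi_F^*\\ \hline
1&1/18&1/3&11/36&2/9\\
1/4&5/36&7/12&11/36&5/36
\end{array}
\]
The MNO is indifferent between them, while the MVNO prefers full cooperation.

For these parameters, \cite[Section~II-D]{partI} reports that full cooperation ends near $s=2$. At $s=2$ the cubic in Theorem~\ref{thm:unique} first acquires a positive root, namely $r=1/2$. For $2<s<4$, the function $V$ has an interior local maximum that is not global, which may account for the difference.

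\subsection{SPNE Analysis}\label{sec:analysis}
We prove Theorem~\ref{thm:main} by backward induction. Write $\clip{y}=\min\{1,\max\{0,y\}\}$, and let $j$ denote the rival of $i\in\{L,F\}$.

\noindent\textbf{Stage 4:} Given $r\in[0,1]$, put
\begin{equation}\label{eq:a}
a_L=\frac{2+\Delta-r}{3},\qquad a_F=\frac{1-\Delta+r}{3}.
\end{equation}
These numbers sum to $1$ and are positive because $|\Delta|<1$. Write the fees as $p_i=c+a_i+e_i$. By \eqref{eq:utility},
\begin{align*}
u_L(x)-u_F(x)&=\Delta+1-r+p_F-p_L-x\\
&=a_L+e_F-e_L-x .
\end{align*}
Hence, for both values of $i$,
\[
n_i=\clip{a_i+e_j-e_i}.
\]

\noindent\textbf{Stage 3:} The spectrum payments are now fixed, so SP$_i$ chooses $e_i\in\mathbb R$ to maximize its revenue
\[
R_i=(a_i+e_i)\clip{a_i+e_j-e_i}.
\]

\begin{lemma}\label{lem:price}
The only Nash equilibrium is $e_L=e_F=0$. In it, $p_i-c=n_i=a_i$.
\end{lemma}

\begin{proof}
Against $e_j=0$, we have $R_i\le a_i^2-e_i^2$ if $|e_i|<a_i$, and $R_i\le0$ otherwise. The choice $e_i=0$ earns $a_i^2$, so $(0,0)$ is an equilibrium.

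Next, take any profile with $n_i=1$, so that $R_i=a_i+e_i$ and $R_j=0$. One of the SPs gains by switching to $0$. If $e_i\ge0$, then SP$_j$ would earn $a_j\clip{a_j+e_i}\ge a_j^2>0$. If $e_i<0$, then SP$_i$ would keep a share of at least $1+e_i$, and so earn at least $a_i(1+e_i)>a_i+e_i$.

Every equilibrium therefore has both shares in $(0,1)$, where $\partial R_i/\partial e_i=e_j-2e_i$. This gives $e_F=2e_L$ and $e_L=2e_F$, so both are zero.
\end{proof}

\noindent\textbf{Stage 2:} By Lemma~\ref{lem:price}, the payoffs \eqref{eq:piF} and \eqref{eq:piL} become
\begin{equation}\label{eq:reduced}
\pi_F=a_F^2-sI_L^2r^2,\qquad \pi_L=a_L^2+(sr^2-\gamma)I_L^2 .
\end{equation}

\begin{lemma}\label{lem:lease}
Given $I_L$, the unique maximizer of $\pi_F$ over $r\in[0,1]$ is $r=1$ if $I_L\le I_0$, and
\begin{equation}\label{eq:r}
r=\frac{1-\Delta}{9sI_L^2-1}\qquad\text{if } I_L\ge I_0 .
\end{equation}
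\end{lemma}

\begin{proof}
The function
\[
\frac92\,\frac{d\pi_F}{dr}=(1-\Delta)-(9sI_L^2-1)r
\]
is affine in $r$, is positive at $r=0$, and equals $9s(I_0^2-I_L^2)$ at $r=1$. If $I_L\le I_0$, it is positive on $[0,1)$. If $I_L>I_0$, it changes sign once, from positive to negative, at the point \eqref{eq:r}. The two formulas agree at $I_L=I_0$.
\end{proof}

\noindent\textbf{Stage 1:} By the two lemmas, each choice of $I_L$ has exactly one subgame perfect continuation. The SPNE thus correspond one-to-one to the maximizers of $\pi_L$ along this continuation.

For $I_L\le I_0$ we have $r=1$, and $\pi_L=(1+\Delta)^2/9+(s-\gamma)I_L^2$ is strictly increasing. Hence no $I_L<I_0$ is a maximizer. For $I_L\ge I_0$, inserting \eqref{eq:r} into \eqref{eq:reduced} gives $\pi_L=V(I_L)$. This proves (1). Part (2) is \eqref{eq:r}, and parts (3) and (4) are Lemma~\ref{lem:price} with \eqref{eq:a}.

Finally, $V$ is continuous on $[I_0,\infty)$ and tends to $-\infty$, since its first two terms are bounded. A maximizer therefore exists for every $M\ge I_0$, including $M=\infty$. This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

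\begin{remark}
The same argument covers a cap with $\delta\le M<I_0$, as considered in \cite[Section~V-A]{partI}. Then $\pi_L$ is strictly increasing on all of $[\delta,M]$. The SPNE is unique, $I_L^*=I_F^*=M$, and (3) and (4) hold with $r^*=1$.
\end{remark}

\section{Conclusions and Future Research Directions}
For $|\Delta|<1$ and $s>\gamma>0$, the characterization in \cite{partI} follows from two short lemmas and one monotonicity observation. With no cap and a small minimum acquisition, the SPNE is unique except at the fee $s_0$, where a fully cooperative and a partially cooperative equilibrium coexist.

Lemma~\ref{lem:price} does not involve the spectrum costs, so it remains available when those costs are not quadratic. It does need $a_L$ and $a_F$ to be positive, which can fail when $|\Delta|\ge1$. That range, and markets with more providers, require further arguments.

\appendix[Proof of Theorem~\ref{thm:unique}]
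We let SP$_L$ optimize over the degree of cooperation that it induces. By \eqref{eq:r}, the relation $9sI_L^2=1+(1-\Delta)/r$ is a bijection between $I_L\in[I_0,\infty)$ and $r\in(0,1]$. By \eqref{eq:reduced},
\begin{align*}
9V&=(2+\Delta-r)^2+\Big(r^2-\frac{\gamma}{s}\Big)\Big(1+\frac{1-\Delta}{r}\Big)\\
&=(2+\Delta)^2-\frac{\gamma}{s}+H(r),
\end{align*}
where
\[
H(r)=2r^2-3(1+\Delta)r-\frac{\kappa}{r}.
\]
By Theorem~\ref{thm:main}, the SPNE correspond to the maximizers of $H$ on $(0,1]$, and at least one exists.

Put $r_0=\sqrt{\kappa/2}$. Since $0<\kappa<2$, we have $0<r_0<1$. For $0<r<1$,
\begin{align*}
\frac{H(r)-H(1)}{1-r}&=1+3\Delta-2r-\frac{\kappa}{r}\\
&=1+3\Delta-\sqrt{8\kappa}-\frac{2(r-r_0)^2}{r}.
\end{align*}

\noindent\textbf{(1)} The right side is negative for all $r\in(0,1)$, so $1$ is the only maximizer.

\noindent\textbf{(2)} The right side is nonpositive and vanishes only at $r_0$. The maximizers are therefore $1$ and $r_0=\sqrt{8\kappa}/4=(1+3\Delta)/4$.

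\noindent\textbf{(3)} Now $H(r_0)>H(1)$. Every maximizer thus lies in $(0,1)$ and is a zero of
\[
H'(r)=4r-3(1+\Delta)+\frac{\kappa}{r^2}.
\]
This function is strictly convex on $(0,\infty)$. It has at most two zeros, and if it has two it is negative between them, so that $H$ is larger at the smaller one. The maximizer is therefore the smallest positive zero of $r^2H'(r)=4r^3-3(1+\Delta)r^2+\kappa$.\hfill$\square$

\end{document}
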